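# Boosting Random Forests to Reduce Dimension; Exact Rates and Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

The one-step boosted forest of Ghosal and Hooker adds to a random forest a second forest trained on its residuals. In this paper we determine how far such steps can improve the rate of convergence when the splitting rule and the number of trees are chosen as well as possible. We consider honest forests whose leaves hold at least logarithmically many observations on average.

For additive functions of $p$ variables with smoothness $\beta\le2$, the best rate of $M$ boosted forests is exactly $n^{-2\beta/(2\beta+\lceil p/M\rceil)}$. The lower bound holds even if the splitting rule knows the regression function. For the one-step boosted forest we find the exact rate in every functional ANOVA model. It is given by a covering problem, and shows that the step gains nothing when all pairwise interactions are present.

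The covering formula already fails for three forests. In symmetric models with two irrelevant covariates, the number of forests needed for a given rate is instead the *fractional* covering number, up to an absolute constant.

## 1 Introduction

Tree ensembles combine their members in two ways. Random forests average them [Breiman 2001a], while boosting fits each to the residuals of its predecessors. Boosted forests do both [Breiman 2001b]. Ghosal and Hooker [2021] developed variance estimates for this construction and reported large gains in accuracy from a single boosting step. They explain the gain by a division of labour: the trees of one forest cannot make up for each other's omissions, but a second forest can take over what the first has missed.

In this paper we find the limits of that division of labour. The natural setting is a signal which is a sum of simple components, such as the additive signal in their main simulation. A single honest tree estimates an additive function of $p$ variables no faster than an arbitrary function of $p$ variables [Tan, Agarwal and Yu 2022], although the one-dimensional rate is achievable [Stone 1985]. We ask which dimension appears in the rate of $M$ boosted forests.

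Counting trees or leaves cannot answer this. Each forest may contain arbitrarily many trees, and the leaf indicators of one forest may already span an excellent approximation to the signal. Any obstruction must come from the way leaf values are fitted. Moreover, the forests act as operators which do not commute, and a later forest can cancel both the bias and the noise of an earlier one.

We show that the best use of two forests is to give each a fixed block of variables. For additive models this remains true for any number of forests. With interactions it is false for three forests, which can use partial fits in different regions to cancel each other exactly.

In §2 we define the estimate and the models, and in §3 we state our results. We compare them with earlier work and give extensions in §4, followed by examples in §5. All proofs are in the appendix.

## 2 Defining Boosted Forests and Their Targets

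We observe $Y_i=f(X_i)+\epsilon_i$ for $i\in[n]=\{1,\dots,n\}$. The $X_i$ are i.i.d. uniform on $[0,1]^d$. The errors are i.i.d. and independent of the covariates, with mean zero and variance $\sigma^2\in(0,\infty)$. Norms and inner products refer to the uniform distribution, and the risk of $\hat F$ is $\mathbb E\|\hat F-f\|_2^2$.

A tree consists of a partition $\Pi$ of the cube into axis-parallel boxes, called leaves, and a subsample $I\subseteq[n]$ of size $k\ge2$. On each leaf it predicts the mean of the subsampled responses there, or zero if there are none. For $m=0,\dots,M-1$, let $\hat F^{(m)}$ be the average of $B$ trees $(\Pi_b^{(m)},I_b^{(m)})$ with responses $Y_i-\sum_{l<m}\hat F^{(l)}(X_i)$. The boosted forest is
$$\hat F=\hat F^{(0)}+\dots+\hat F^{(M-1)}.$$
Thus $M$ counts forests, and the one-step boosted forest has $M=2$.

The number $B$ is unrestricted. The subsamples are independent of the data but may depend on each other in any way. This includes both variants of Ghosal and Hooker, with the same or with independent subsamples across stages.

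**Models.** Let $H$ be a nonempty collection of nonempty subsets of $[d]$, which we call terms. The class $\mathcal F(H,\beta)$ consists of the functions
$$f(x)=\sum_{e\in H}f_e(x_e),\tag{2.1}$$
where each $f_e$ lies in the unit ball of the Hölder space $C^\beta$ and is *centred*: it integrates to zero in each of its variables. For integer $\beta$ we ask that the derivatives of order $\beta-1$ be Lipschitz. A covariate belonging to no term is *irrelevant*.

**Covers.** Let $\tau(D)$ be the least number of sets $J\subseteq[d]$ with $|J|\le D$ such that every term is contained in one of them. Let $\tau^*(D)$ be the least total of nonnegative weights on these sets such that the sets containing any given term have total weight at least one. Both are infinite if some term has more than $D$ elements. Define
$$D_M=\min\{D:\tau(D)\le M\},\qquad D_M^*=\min\{D:\tau^*(D)\le M\}.$$
Then $1\le D_M^*\le D_M\le d$. Throughout, $d$ and $M$ are fixed.

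## 3 Analysing the Best Possible Boosted Forest

### 3.1 Two Conditions

**Condition 1 (honesty).** *The vector $(\epsilon_1,\dots,\epsilon_n)$ is independent of the covariates, subsamples and partitions taken together.*

This is a version of the structure–value isolation used in the theory of boosted trees [Zhou and Hooker 2022; Fang, Tan and Hooker 2025]. The partitions may depend on the covariates, on each other and on $f$ itself. For example, they may be obtained by boosting CART forests on an independent dataset of any size. The condition is stronger than splitting the sample separately within each tree.

**Condition 2 (leaf size).** *Every tree has at most $L$ leaves, where $L\log k\le\kappa k$.*

Here $\kappa>0$ is a small constant depending only on $d$ and $M$. Individual leaves may have any size and any aspect ratio, but fully grown trees are excluded.

Write $\rho_n(D)=n^{-2\beta/(2\beta+D)}$. We use the following terminology.

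- $M$ forests **attain dimension $D$** if, for each $\beta\in(0,2]$, there are boosted forests with nonrandom partitions, $k=n$ and $L=O(n^{D/(2\beta+D)})$ whose risk is $O(\rho_n(D))$ uniformly over $\mathcal F(H,\beta)$. These satisfy both conditions for large $n$.
- $M$ forests **cannot beat dimension $D$** if, for each $\beta>0$, there are $c>0$ and functions $f_n\in\mathcal F(H,\beta)$ such that every boosted forest satisfying both conditions has risk at least $c\rho_n(D)$ at $f_n$.

The function $f_n$ is chosen before the splitting rule, so the second statement is stronger than a minimax lower bound.

### 3.2 The One-Step Boosted Forest

**Theorem 1.** *For every $H$, two forests attain dimension $D_2$ and cannot beat it.*

For $\beta\le2$ the best worst-case risk of the one-step boosted forest is therefore of order exactly $\rho_n(D_2)$, with no logarithmic gap.

The difficulty in the lower bound is that a rule which knows $f$ might use its error on one term to offset its error on another. We prevent this by making the components nearly indicators of sparse, pseudorandom sets. Sparsity limits the interference between terms. Pseudorandomness prevents two trees from arranging their joint failures to fall outside these sets.

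### 3.3 More than One Boosting Step

**Theorem 2.** *For every $H$ and $M$, $M$ forests attain dimension $D_M$ and cannot beat dimension $D_M^*$.*

For the additive model $H=\{\{1\},\dots,\{p\}\}$ and $1\le D\le p$, we have $\tau^*(D)=p/D$ and $\tau(D)=\lceil p/D\rceil$. The two bounds then agree.

**Corollary 1.** *For additive functions of $p$ variables, $M$ forests attain dimension $\lceil p/M\rceil$ and cannot beat it.*

One might now expect $D_M$ to be the answer in general. The next result shows that it is not. Call $H$ *symmetric* if any term can be mapped to any other by a permutation of the covariates which preserves $H$.

**Theorem 3.**

*(a) Suppose that $H$ is symmetric, that at least two covariates are irrelevant, and that $\tau^*(D)<\infty$. Then $7\lceil\tau^*(D)\rceil$ forests attain dimension $D$, while fewer than $\tau^*(D)$ forests cannot beat dimension $D+1$.*

*(b) Let $H$ consist of all $r$-element subsets of $[p]$, where $r\ge3$, $p\ge r(r+1)$ and $d>p$. Then three forests attain dimension $p-1$, although $\tau(p-1)=r+1$. Two forests cannot beat dimension $p$.*

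By part (b), Theorem 1 does not extend to three forests, and the covering number can overstate the required number of forests by an arbitrarily large factor. Part (a) identifies the quantity which replaces it.

### 3.4 Splitting Rules Without Honesty

The bias part of our argument applies to every splitting rule, including CART run on the actual residuals.

**Theorem 4.** *Let $D=D_M^*$, or let $D=D_2$ if $M=2$. Suppose $|\epsilon_i|\le\bar\sigma$, where now $\bar\sigma=0$ is allowed. For every $\beta>0$ and $L$ there is $f\in\mathcal F(H,\beta)$ such that every boosted forest satisfying Condition 2 with this $L$ has*
$$\mathbb E\|\hat F-f\|_2\ge cL^{-\beta/D}-C\bar\sigma\sqrt{L\log k/k}.$$
*The constants $c,C>0$ depend only on $d$, $M$ and $\beta$.*

The first term dominates when $L$ is at most a small multiple of $(k/\log k)^{D/(2\beta+D)}$.

## 4 Further Discussions

### 4.1 Comparison with Earlier Results

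The closest lower bound is that of Tan, Agarwal and Yu [2022] for a single honest tree. Their bound holds for each fixed nondegenerate additive function, whereas our hard function depends on $n$. Their proof uses the fact that the variance of one tree is proportional to its number of leaves, which fails for ensembles. Tan et al. [2022] showed that sums of trees with oracle structures achieve faster rates when separate trees fit separate blocks of variables. Our upper bound $D_M$ is a sequential version of that idea. The main contributions here are the lower bounds for two or more forests, and Theorem 3.

Lin and Jeon [2006] and Klusowski [2021] give lower bounds for unboosted forests with nonadaptive splits. The recent preprint *Refit or Average?* gives lower bounds for averages of randomly grown trees with a constant correction, and explicitly does not treat a second ensemble fitted to residuals. Bühlmann and Yu [2003] analyse the boosting of one fixed linear smoother through its eigenvalues. That approach is unavailable when the stages do not commute.

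We borrow several tools.

- The upper inequality in Lemma 1 is a form of the non-commutative union bound of quantum information theory [Sen 2012; Gao 2015]. Its proof follows the telescoping argument of O'Donnell and Venkateswaran [2022].
- Lemma 2 uses the usual counting of data-dependent partitions [Nobel 1996].
- Inequality (A.4) is an instance of expander mixing [Alon and Chung 1988].
- Averaging shifted grids to remove first-order bias is due to Scott [1985], and was studied for forests by Arlot and Genuer [2014].

### 4.2 Extensions

**Out-of-bag residuals.** Ghosal and Hooker implement their method with out-of-bag residuals. Let $\alpha$ be the largest fraction of the trees in one forest whose subsamples contain a common observation. All our lower bounds hold for this implementation if $\mathbb E\alpha\le\kappa$; see the end of §A.4. For independent uniform subsamples within each forest, Hoeffding's lemma gives
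$$\mathbb E\alpha\le k/n+\sqrt{\log(nM)/(2B)}.$$
This tends to zero in their regime $k/n\to0$, $n/B\to0$.

**Weighted stages.** They also mention replacing the sum of the stages by a linear combination. This can change the rate. In the additive model, let the first forest have single-leaf trees, and let the second devote an equal share of its trees to each of the $p$ variables. With the grids of §A.5, the second forest estimates $f/p$. By (A.6) and Lemma 5, $\hat F^{(0)}+p\hat F^{(1)}$ then has risk $O(\rho_n(1))$ for $\beta\le2$. The unit weights are therefore essential to our lower bounds.

## 5 Examples

The table gives the best dimension for three models on $p\ge3$ variables. Adding main effects to the last two changes nothing.

| Terms | One forest | Two forests | $M\ge3$ forests |
|---|---|---|---|
| Main effects | $p$ | $\lceil p/2\rceil$ | $\lceil p/M\rceil$ |
| Neighbouring pairs on a cycle | $p$ | $\lceil p/2\rceil+1$ | $\lceil p/M\rceil+1$ |
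| All pairs | $p$ | $p$ | between $D_M^*$ and $D_M$ |

For the cycle, a set of $D<p$ variables contains at most $D-1$ terms, with equality for an arc. For all pairs, each of two proper subsets omits a variable, and a pair containing the omitted variables lies in neither. So in this model one boosting step cannot improve on the best rate of a single forest.

The main simulation of Ghosal and Hooker is additive in five variables. Over Lipschitz functions with that structure, the best rates for one to five forests are
$$n^{-2/7},\quad n^{-2/5},\quad n^{-1/2},\quad n^{-1/2},\quad n^{-2/3}.$$

## 6 Conclusion

One boosting step can halve the dimension of an additive problem, and under our two conditions no splitting rule does better. In any other ANOVA model its benefit is determined by how well two blocks of variables cover the terms. From the third forest onwards, averaging within stages can overcome this covering constraint.

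We have not determined the exact dimension for every $H$ when $M\ge3$, or whether the lower bounds are sharp for $\beta>2$. Our constructions use knowledge of $H$, and we do not claim that greedy splitting finds them.

## References

- Alon, N. and Chung, F. (1988). Explicit construction of linear sized tolerant networks. *Discrete Mathematics* 72.
- Arlot, S. and Genuer, R. (2014). Analysis of purely random forests bias. arXiv:1407.3939.
- Breiman, L. (2001a). Random forests. *Machine Learning* 45.
- Breiman, L. (2001b). Using iterated bagging to debias regressions. *Machine Learning* 45.
- Bühlmann, P. and Yu, B. (2003). Boosting with the $L_2$ loss. *JASA* 98.
- Fang, H., Tan, K. and Hooker, G. (2025). Statistical inference for gradient boosting regression. arXiv:2509.23127.
- Gao, J. (2015). Quantum union bounds for sequential projective measurements. *Physical Review A* 92.
- Ghosal, I. and Hooker, G. (2021). Boosting random forests to reduce bias; one-step boosted forest and its variance estimate. *JCGS* 30. arXiv:1803.08000.
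- Klusowski, J. (2021). Sharp analysis of a simple model for random forests. *AISTATS*.
- Lin, Y. and Jeon, Y. (2006). Random forests and adaptive nearest neighbors. *JASA* 101.
- Nobel, A. (1996). Histogram regression estimation using data-dependent partitions. *Annals of Statistics* 24.
- O'Donnell, R. and Venkateswaran, R. (2022). The quantum union bound made easy. *SOSA*. arXiv:2103.07827.
- *Refit or Average? Joint and Separate Ridge Fits on the Same Randomly Grown Trees.* arXiv:2612.48316.
- Scott, D. (1985). Averaged shifted histograms. *Annals of Statistics* 13.
- Sen, P. (2012). Achieving the Han–Kobayashi inner bound for the quantum interference channel. *ISIT*.
- Stone, C. (1985). Additive regression and other nonparametric models. *Annals of Statistics* 13.
- Tan, Y. S., Agarwal, A. and Yu, B. (2022). A cautionary tale on fitting decision trees to data from additive models. *AISTATS*. arXiv:2110.09626.
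- Tan, Y. S., Singh, C., Nasseri, K., Agarwal, A. et al. (2022). Fast interpretable greedy-tree sums. arXiv:2201.11931.
- Zhou, Y. and Hooker, G. (2022). Boulevard: regularized stochastic gradient boosted trees and their limiting distribution. *JMLR* 23.

## Appendix A: Proofs

Constants in §§A.1–A.3 depend only on $d$ and $M$. Later constants may also depend on $\beta$ and, except in Theorem 4, on $\sigma$. We ignore null sets in population calculations.

### A.1 The Population Boosted Forest

Let $P_\Pi$ be the orthogonal projection which averages a function over each leaf of $\Pi$. Define
$$K_m=\frac1B\sum_{b=1}^BP_{\Pi_b^{(m)}},\qquad S=\mathrm{Id}-(\mathrm{Id}-K_{M-1})\cdots(\mathrm{Id}-K_0).$$
Each $K_m$ is self-adjoint with spectrum in $[0,1]$, so $\mathrm{Id}-S$ is a contraction of $L^2$.

For $y\in\mathbb R^n$, let $\hat Sy$ be the boosted forest with responses $y$, keeping the covariates, partitions and subsamples fixed. This map is linear, and $\hat F=\hat SY$. For a function $g$ we write $\hat Sg$ when $y_i=g(X_i)$.

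**Lemma 1.** *Let $g$ be real or complex with $\|g\|_2=1$, and put $q_m=\langle g,K_mg\rangle$. Then*
$$\frac{\max_mq_m}{2M}\le\operatorname{Re}\langle g,Sg\rangle\le\Big(\sum_mq_m\Big)^{1/2}.$$

*Proof.* Put $r_0=g$, $r_{m+1}=r_m-K_mr_m$ and $a_m=\langle r_m,K_mr_m\rangle$. Since $\|K_mr_m\|_2^2\le a_m$, we have $\|r_m\|_2^2-\|r_{m+1}\|_2^2\ge a_m$. Hence $\sum_ma_m\le1-\|r_M\|_2^2$.

Now $Sg=\sum_mK_mr_m$ and $|\langle g,K_mr_m\rangle|\le\sqrt{q_ma_m}$. Cauchy–Schwarz gives the upper bound.

For the lower bound, note that
$$\sqrt{q_m}=\|K_m^{1/2}g\|_2\le\sqrt{a_m}+\|g-r_m\|_2\le\sum_{l\le m}\sqrt{a_l}\le\Big(M\sum_la_l\Big)^{1/2},$$
while $2\operatorname{Re}\langle g,Sg\rangle=1-\|r_M\|_2^2+\|g-r_M\|_2^2\ge\sum_la_l$. ∎

**Lemma 2.** *Let $(X_i,y_i)$ be i.i.d. and independent of the subsamples, with $|y_i|\le1$ and $g(x)=\mathbb E[y_i\mid X_i=x]$. However the partitions into at most $L$ boxes are chosen,*
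$$\mathbb E\|\hat Sy-Sg\|_1\le C\sqrt{L\log k/k}.$$

*Proof.* Let $\mathcal T$ be the class of functions bounded by one which are constant on the leaves of some such partition. Let $\mu$ be the law of $(X_i,y_i)$ and $\mu_I$ its empirical version on a subsample. Put
$$\Delta(I)=\sup\{|(\mu-\mu_I)(sh)|:\ s\in\mathcal T,\ h\in\mathcal T\cup\{y\}\}.$$
By convexity we may restrict to members of $\mathcal T$ with values $\pm1$. Each is determined by a union of at most $L$ boxes, so they have at most $(k+1)^{2dL}$ restrictions to $k$ points. The products $sh$ have at most $2(k+1)^{4dL}$ restrictions. Symmetrisation and the maximal inequality for finitely many Rademacher sums give $\mathbb E\Delta(I)\le C\sqrt{L\log k/k}$.

Let $G_m$ be the sum of the first $m$ forests fitted to $y$. By induction, trees at stage $m$ are bounded by $2^m$, and $G_m\in(2^m-1)\operatorname{conv}(\mathcal T)$.

Take a tree $T$ at stage $m$, with projection $P$ and subsample $I$. Let $s=\operatorname{sign}(P(g-G_m)-T)$, which is constant on its leaves. The definition of the leaf values gives $\mu_I[s(y-G_m-T)]=0$. Therefore
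$$\|P(g-G_m)-T\|_1=(\mu-\mu_I)[s(y-G_m-T)]\le2^{m+1}\Delta(I).$$

Let $r_m$ be the population residuals of $g$, defined as in Lemma 1. Since $K_m$ is also a contraction of $L^1$,
$$\|g-G_{m+1}-r_{m+1}\|_1\le2\|g-G_m-r_m\|_1+\frac{2^{m+1}}B\sum_b\Delta(I_b^{(m)}).$$
Iterate and take expectations. ∎

### A.2 A Hard Function for Any Number of Forests

Fix integers $N,D\ge1$, and divide each axis into $N$ equal *grid intervals*. For a partition $\Pi$ and a point $x$, let $J_\Pi(x)$ be the set of $j$ for which the $j$th side of the leaf of $x$ does not contain the whole grid interval of $x_j$. Two facts follow from the definition.

- **(F1)** On the intersection of a leaf with a grid cube, $J_\Pi$ is constant. The sides of this intersection in directions outside $J_\Pi$ are whole grid intervals.
- **(F2)** Within a grid cube, $\mathbf 1\{j\notin J_\Pi(x)\}$ does not depend on $x_j$. Indeed, where it equals one, moving $x_j$ within its grid interval does not change the leaf.

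Let $t(\Pi)$ be the volume of $\{x:|J_\Pi(x)|\ge D\}$, and let $t_m$ be its average over forest $m$. Write $g_N(x)=g(Nx)$.

Let $g$ be a real trigonometric polynomial of period one, of the form (2.1) with centred components, and with $|g|\le1$. We call $g$ *hard for $(M,D)$* if there is $c_0\in(0,1)$ such that, for all $N$, all $B$ and all partitions,
$$\max_mt_m\le c_0\quad\Longrightarrow\quad\langle g_N,g_N-Sg_N\rangle\ge c_0.\tag{A.1}$$
The bound $|g|\le1$ can always be arranged by rescaling $g$ and decreasing $c_0$.

**Lemma 3.** *There is a hard function for $(M,D_M^*)$.*

*Proof.* Put $D=D_M^*$, so that $\tau^*(D-1)>M$. By the minimax theorem there is a probability vector $(w_e)_{e\in H}$ with
$$\gamma:=\max_{|J|<D}\sum_{e\subseteq J}w_e=\frac1{\tau^*(D-1)}<\frac1M.$$
Choose distinct positive integers $l_e$ and set
$$g(x)=\sum_e\sqrt{2w_e}\cos\Big(2\pi l_e\sum_{j\in e}x_j\Big).$$
Then $\|g_N\|_2=1$.

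Condition on the leaf, the grid cube and the coordinates in $J=J_\Pi$. By (F1), the other coordinates are independent and uniform over full periods. In those coordinates, the cosines with $e\not\subseteq J$ have nonzero frequency vectors which are distinct even up to sign. The conditional variance of $g_N$ is thus $\sum_{e\not\subseteq J}w_e$, which is at least $1-\gamma$ when $|J|<D$.

It follows that $\|g_N-P_\Pi g_N\|_2^2\ge(1-\gamma)(1-t(\Pi))$, and so $\langle g_N,K_mg_N\rangle\le\gamma+t_m$. Lemma 1 gives
$$\langle g_N,g_N-Sg_N\rangle\ge1-\sqrt{M(\gamma+\max_mt_m)}.$$
Since $M\gamma<1$, this proves (A.1) for small $c_0$. ∎

### A.3 A Hard Function for Two Forests

**Lemma 4.** *There is a hard function for $(2,D_2)$.*

*Proof.* Put $D=D_2$. For any two sets of fewer than $D$ variables, some term is contained in neither.

**The function.** Let $\eta=1/(4d^2|H|)$. There are subsets of the circle $\mathbb R/\mathbb Z$, of arbitrarily small measure $\delta>0$, whose indicator $\phi$ has Fourier coefficients satisfying
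$$|\hat\phi(l)|\le\eta\delta\qquad(l\ne0).\tag{A.2}$$
To see this, cut the circle into $Q$ equal arcs and retain them according to independent Bernoulli$(\delta_0)$ variables $\zeta_q$. Every Fourier coefficient of $\phi-\delta_0$ is bounded by
$$\max_{0\le l<Q}\Big|\frac1Q\sum_q(\zeta_q-\delta_0)\exp(-2\pi ilq/Q)\Big|.$$
By Hoeffding's inequality and a union bound, this tends to zero in probability as $Q\to\infty$.

Take such a $\phi$ with $\delta\le1/4$, and define
$$s_e(x)=N\sum_{j\in e}x_j,\qquad u_e=\phi(s_e),\qquad u=\sum_eu_e.$$
Fix partitions $\Pi,\Pi'$ with projections $P,P'$ and sets $J(x),J'(x)$. We bound $\langle u-Pu,u-P'u\rangle$ by expanding it over pairs of terms.

**Distinct terms.** Let $\phi^*(s)=\sup_{h>0}(2h)^{-1}\int_{s-h}^{s+h}\phi$. The Hardy–Littlewood inequality on the circle gives $\|\phi^*\|_1\le\|\phi^*\|_2\le C\|\phi\|_2=C\sqrt\delta$.

Consider the leaf of a point $x$, and let $\ell$ be its longest side among the directions in $e$. Under the uniform law on this leaf, $s_e$ has density at most $1/(N\ell)$ and lies within $dN\ell$ of $s_e(x)$. Hence $Pu_e\le2d\,\phi^*(s_e)$, and likewise for $P'$.

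If $e\ne e'$, their indicator vectors are linearly independent. So $s_e$ and $s_{e'}$ are independent and uniform modulo one, which gives $\langle Pu_e,u_{e'}\rangle\le2d\delta\|\phi^*\|_1$. Dropping the two nonnegative products, we obtain
$$\langle u_e-Pu_e,u_{e'}-P'u_{e'}\rangle\ge-\langle Pu_e,u_{e'}\rangle-\langle u_e,P'u_{e'}\rangle\ge-C\delta^{3/2}.\tag{A.3}$$

**Equal terms.** Since $u_e$ is an indicator, $(u_e-Pu_e)(u_e-P'u_e)\ge0$ everywhere. Put $a_j=\mathbf 1\{j\notin J\}$ and $a'_j=\mathbf 1\{j\notin J'\}$.

If $j\in e$ and $a_j(x)=1$, the leaf of $x$ spans at least one period in direction $j$. Then $Pu_e(x)\le2\delta\le1/2$. The same holds for $P'$, so pointwise
$$(u_e-Pu_e)(u_e-P'u_e)\ge\frac1{4d^2}\sum_{j,j'\in e}u_ea_ja'_{j'}.$$

We claim that, for $j,j'\in e$,
$$\int u_ea_ja'_{j'}\ge\delta\int a_ja'_{j'}-\eta\delta.\tag{A.4}$$
If $j=j'$, integrate over $x_j$ within a grid cube and use (F2).

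Otherwise, condition on the grid cube and all coordinates except $x_j$ and $x_{j'}$. Put $v=Nx_j$ and $v'=Nx_{j'}$ modulo one. By (F2), $a_j$ is a function $a(v')$ and $a'_{j'}$ is a function $b(v)$. For any constant $z$, (A.2) and Parseval's identity give
$$\Big|\iint(\phi(v+v'+z)-\delta)\,a(v')b(v)\,dv\,dv'\Big|\le\sum_{l\ne0}|\hat\phi(l)\hat a(-l)\hat b(-l)|\le\eta\delta.$$
This proves the claim.

Wherever $|J|<D$ and $|J'|<D$, some term lies in neither set, so $\sum_e\sum_{j,j'\in e}a_ja'_{j'}\ge1$. Summing (A.3) and (A.4) therefore gives
$$\langle u-Pu,u-P'u\rangle\ge\frac\delta{4d^2}\Big(\frac34-t(\Pi)-t(\Pi')\Big)-C\delta^{3/2}.$$

**Averaging and smoothing.** Average over $\Pi$ in the first forest and $\Pi'$ in the second. By self-adjointness the left side becomes $\langle u,u-Su\rangle$. Fix $\delta$ small enough, depending only on $d$. Then this quantity is at least $\delta/(16d^2)$ whenever $t_0,t_1\le1/8$.

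Subtracting a constant from $u$ changes nothing, so we may replace $\phi$ by $\phi-\delta$. This centres the components. Finally, replace $\phi-\delta$ by a long partial sum of its Fourier series. The resulting $L^2$ change in each component does not depend on $N$, and $\mathrm{Id}-S$ is a contraction. We can therefore retain half of the lower bound, uniformly over $N$ and the partitions. Rescaling gives a hard function. ∎

### A.4 The Lower Bounds

Let $g$ be hard for $(M,D)$. For a small constant $a>0$, the function $f=aN^{-\beta}g_N$ lies in $\mathcal F(H,\beta)$ for every $N$.

Put $\Lambda=4d/c_0$, and call a side of a leaf *short* if its length is at most $\Lambda/N$. If side $j$ is not short, then $j\in J_\Pi$ on at most a fraction $2/\Lambda$ of that leaf. Let $\theta_m$ be the total volume of leaves with at least $D$ short sides, averaged over forest $m$. Then
$$t_m\le\theta_m+c_0/2,\qquad\theta_m\le L(\Lambda/N)^D.\tag{A.5}$$

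*Proof of Theorem 4.* Take $N=\lceil\Lambda(2L/c_0)^{1/D}\rceil$. By (A.5) and (A.1), every choice of partitions has $\|f-Sf\|_1\ge c_0aN^{-\beta}$. Apply Lemma 2 to the responses divided by $aN^{-\beta}+\bar\sigma$. This gives
$$\mathbb E\|\hat F-f\|_1\ge c_0aN^{-\beta}-C(aN^{-\beta}+\bar\sigma)\sqrt{L\log k/k}.$$
The result follows once $C\sqrt\kappa\le c_0/2$. ∎

*Proof of the lower bounds in Theorems 1 and 2.* We show that a forest which escapes the bias in (A.1) must respond to many orthogonal signals, and hence to noise.

Let $\Xi$ be the set of $\xi\in\mathbb Z^d$ with at most $D$ nonzero entries and $\max_j|\xi_j|\le N/(6d\Lambda)$. Then $|\Xi|\ge cN^D$. For each set $U$ of $D$ coordinates, at least a fraction $2^{-d}$ of $\Xi$ is supported in $U$. Define
$$\psi_\xi(x)=\exp(2\pi i\,\xi\cdot x),\qquad A=\|g_N-Sg_N\|_1,\qquad V=\frac1{|\Xi|}\sum_{\xi\in\Xi}|\langle\psi_\xi,S\psi_\xi\rangle|.$$
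We claim that every choice of partitions has $A+V\ge c_1:=2^{-2d-4}c_0/M$.

If all $t_m\le c_0$, this follows from (A.1). Otherwise some $\theta_m>c_0/2$. There is then a set $U$ of $D$ coordinates such that, in forest $m$, the leaves short in all directions of $U$ have average total volume at least $2^{-d-1}c_0$.

If $\xi\in\Xi$ is supported in $U$, the phase of $\psi_\xi$ varies by at most $\pi/3$ on such a leaf. Its mean there has modulus at least $1/2$. Thus $\langle\psi_\xi,K_m\psi_\xi\rangle\ge2^{-d-3}c_0$, and the lower bound of Lemma 1 gives $V\ge c_1$. This proves the claim.

Define $\hat A$ and $\hat V$ with $\hat S$ in place of $S$. Apply Lemma 2 to $g_N$ and to the real and imaginary parts of each $\psi_\xi$. For small enough $\kappa$,
$$\mathbb E(\hat A+\hat V)\ge c_1-C\sqrt\kappa\ge c_1/2.$$

Write $\hat Sy=\sum_iy_iW_i$. Bessel's inequality and Cauchy–Schwarz give
$$\sum_i\|W_i\|_2^2\ge\sum_{\xi\in\Xi}\sum_i|\langle\psi_\xi,W_i\rangle|^2\ge\frac1n\sum_{\xi\in\Xi}|\langle\psi_\xi,\hat S\psi_\xi\rangle|^2\ge\frac{|\Xi|}n\hat V^2.$$
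By Condition 1, the errors are independent of the covariates and the functions $W_i$. Hence
$$\mathbb E\|\hat F-f\|_2^2=\mathbb E\|\hat Sf-f\|_2^2+\sigma^2\,\mathbb E\sum_i\|W_i\|_2^2\ge a^2N^{-2\beta}\,\mathbb E\hat A^2+\frac{c\sigma^2N^D}n\,\mathbb E\hat V^2.$$
With $N=\lceil n^{1/(2\beta+D)}\rceil$, the right side is at least $c\rho_n(D)$. Lemmas 3 and 4 supply the required hard functions. ∎

*Out-of-bag residuals.* Keep the partitions fixed and suppose $|y_i|\le1$. Trees at stage $m$ are still bounded by $2^m$, taking an empty out-of-bag average to be zero. At any observation, their full and out-of-bag averages differ by at most $2^{m+1}\alpha$. Each later stage at most doubles a uniform perturbation of the residuals, so the two versions of $\hat Sy$ differ uniformly by at most $C\alpha$. Lemma 2 thus holds with an extra term $C\,\mathbb E\alpha$. The estimate remains linear in $y$, and the proofs above apply.

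### A.5 The Upper Bounds

**Lemma 5.** *Let $k=n$, and let the partitions be nonrandom with at most $L$ leaves. For $f\in\mathcal F(H,\beta)$ put $r_0=f$ and $r_{m+1}=r_m-K_mr_m$. Then $\mathbb E\|\hat F^{(m)}-K_mr_m\|_2^2\le CL/n$ for each $m$.*

*Proof.* Let $\|\cdot\|_n$ be the empirical $L^2$ norm. Put $z_m=(r_m(X_i)+\epsilon_i)_i$, and write the actual residual vector at stage $m$ as $z_m+v_m$. Thus $v_0=0$.

Take a tree at stage $m$, with projection $P$ and empirical leaf averaging $\hat P$. Its error is
$$Z=\hat P(z_m+v_m)-Pr_m=\hat Pv_m+(\hat Pz_m-Pr_m).$$
Condition on the leaf memberships. On a leaf $A$ with $n_A\ge1$ observations, the bracket has mean zero and variance at most $C/n_A$, because $r_m$ is bounded. Also $\hat P$ is a contraction for $\|\cdot\|_n$. Hence
$$\mathbb E\|Z\|_n^2\le2\,\mathbb E\|v_m\|_n^2+CL/n.$$
Since $v_m-v_{m+1}$ is the average of these errors at the observations, induction gives $\mathbb E\|Z\|_n^2\le CL/n$ for every tree.

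The function $Z$ is constant on leaves. Leaves with $n_A\ge n|A|/2$ therefore contribute at most $2\|Z\|_n^2$ to $\|Z\|_2^2$. By Chernoff's bound, the other leaves have expected total volume at most $\sum_A|A|\exp(-n|A|/8)\le3L/n$.

Given the covariates, each tree prediction is a linear combination of the $Y_i$ whose coefficients have absolute sum at most $2^M$. So $Z(x)$ has bounded conditional second moment, and those leaves also contribute $O(L/n)$. Averaging over trees and applying Jensen's inequality completes the proof. ∎

**Grids.** Let $\chi(\theta)=\sin^2(\pi\theta/2)$ on $[0,1]$, extended by constants to $\mathbb R$. Its derivative is Lipschitz. For each shift $u\in\{0,1/N,\dots,(N-1)/N\}$, cut $[0,1]$ at the points $\chi((l+u)/N)$, $l\in\mathbb Z$. This gives at most $N+1$ intervals, each of length $O(1/N)$.

The interval containing $x=\chi(\theta)$ has midpoint
$$x+\frac{\chi'(\theta)}N\Big(\frac12-\{N\theta-u\}\Big)+O(N^{-2}),$$
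where braces denote the fractional part. Averaged over the shifts, this is $x+O(N^{-2})$.

Cut the coordinates in $J$ in this way, and let $\Gamma_J$ be the average of the $N$ resulting projections. For $\beta\le2$,
$$\Gamma_Jf_e=\mathbf 1\{e\subseteq J\}f_e+O(N^{-\beta})\quad\text{uniformly.}\tag{A.6}$$
Indeed, if $e\not\subseteq J$ the left side vanishes by centring. If $e\subseteq J$ and $\beta\le1$, use the Hölder bound. If $e\subseteq J$ and $1<\beta\le2$, expand $f_e$ to first order and use the midpoint estimate.

**Plans.** Let $\Omega$ be the cube of irrelevant covariates, or a single point if there are none. A *plan* partitions $\Omega$ into finitely many boxes $A$, and assigns to each a set $J_A$ of at most $D$ relevant variables. We realise it by $N$ trees, one per shift, which cut $\Omega$ into these boxes and then cut the coordinates in $J_A$ as above.

Consider a residual $\sum_ea_e(\omega)f_e$ with $\omega\in\Omega$, and call $a_e$ the *amplitude* of $e$. By (A.6), up to $O(N^{-\beta})$, fitting a plan subtracts
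$$\mathbf 1\{e\subseteq J_A\}\times(\text{mean of }a_e\text{ on }A)$$
from the amplitude on each box $A$.

A forest can be any rational mixture of finitely many plans; repeating trees makes $B$ the same at every stage. The *idle* plan, with $J_A=\emptyset$, subtracts nothing. Mixing with it scales the effect of a forest by any rational factor in $[0,1]$.

Suppose that $M$ such mixtures, not depending on $N$, take every amplitude from one to zero. Each stage is a contraction, so the errors from (A.6) add up to $\|f-Sf\|_2=O(N^{-\beta})$. Also $L=O(N^D)$. By Lemma 5 the risk is $O(N^{-2\beta}+N^D/n)$. Taking $N=\lceil n^{1/(2\beta+D)}\rceil$ shows that $M$ forests attain dimension $D$. It remains to find the mixtures.

*Proof of the upper bounds in Theorems 1 and 2.* Choose $M$ sets of size at most $D_M$ which cover the terms. At stage $m$, assign the $m$th set to all of $\Omega$. Each amplitude becomes zero when its term is first covered, and stays zero. ∎

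*Proof of Theorem 3(b).* Any $r$ proper subsets of $[p]$ fail to cover a term containing one omitted variable from each. On the other hand, the complements of $r+1$ distinct variables cover all terms. Thus $\tau(p-1)=r+1$, and Theorem 1 gives the statement about two forests.

For three forests, cut an irrelevant covariate into $p$ equal intervals, indexed by $i\in[p]$.

1. The first forest mixes $p-1$ plans equally. The $s$th assigns $[p]\setminus\{i+s\bmod p\}$ to interval $i$. The amplitude there becomes $(r-1)/(p-1)$ if $i\in e$, and $r/(p-1)$ otherwise. Its mean over $\Omega$ is $r/p$.

2. The second forest assigns $[p]\setminus\{j\}$ to all of $\Omega$, mixing equally over $j$, and is scaled by $\lambda$. It subtracts $\lambda(1-r/p)(r/p)$ from every amplitude. Choose
$$\lambda=\frac{(r-1)p^2}{r(p-1)(p-r)}.$$
This is at most one, since $p^2-r(r+1)p+r^2\ge0$. The amplitude on interval $i$ is now zero whenever $i\in e$.

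3. The third forest assigns $[p]\setminus\{i\}$ to interval $i$. This removes all remaining amplitudes. ∎

*Proof of Theorem 3(a).* If $M<\tau^*(D)$ then $D_M^*\ge D+1$, so the lower bound follows from Theorem 2.

For the upper bound, choose a set of at most $D$ relevant variables containing the largest possible fraction $\gamma$ of the terms. Let $\mathcal J$ list its images under all symmetries of $H$. Every term lies in exactly a fraction $\gamma$ of this list. Summing the covering constraints over the terms shows that $1/\gamma\le\tau^*(D)$. Put $q=\lceil1/\gamma\rceil$.

Cut one irrelevant covariate into halves $i=1,2$. Cut another into equal intervals indexed by $z=(J^1,\dots,J^q)\in\mathcal J^q$. Call a term *marked at $z$* if it lies in some $J^l$. Every term is marked on the same fraction of intervals, namely
$$\nu=1-(1-\gamma)^q\ge1-\exp(-1).$$
The amplitudes will always be constant on the boxes $(i,z)$. We use two operations.

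*Erasing* takes $q$ forests. The $l$th assigns $J^l$ to each box $(i,z)$ in the chosen halves, and $\emptyset$ elsewhere. This sets the marked amplitudes in those halves to zero and changes no others.

*Damping* acts on given disjoint boxes of $\Omega$. Assign $J$ to these boxes and $\emptyset$ elsewhere, and mix equally over $J\in\mathcal J$. On each given box, this multiplies the mean of every amplitude by $1-\gamma$ and preserves deviations from the mean. For a positive integer $s$ we have $(1-\gamma)^{sq}\le\exp(-s)$. So by repeating this forest and scaling the last repetition, we can multiply the means by any rational number in $[\exp(-s),1]$ using at most $sq$ forests.

Now apply the following sequence. Each pair lists the amplitudes on halves 1 and 2, and is the same for every term.

| Operation | Forests | Where unmarked | Where marked |
|---|---|---|---|
| Start | | $(1,1)$ | $(1,1)$ |
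| Erase on half 1 | $q$ | $(1,1)$ | $(0,1)$ |
| Damp by $1/2$ on each box $(1,z)$ | $\le q$ | $(\frac12,1)$ | $(0,1)$ |
| Damp by $1/3$ on each strip $(1,z)\cup(2,z)$ | $\le2q$ | $(0,\frac12)$ | $(-\frac13,\frac23)$ |
| Damp by $\nu/(3+\nu)$ on the whole of half 2 | $\le2q$ | $(0,0)$ | $(-\frac13,\frac16)$ |
| Erase on both halves | $q$ | $(0,0)$ | $(0,0)$ |

In the last damping, the mean on half 2 falls from $(3+\nu)/6$ to $\nu/6$, so exactly $1/2$ is subtracted. The factor is rational and satisfies $\nu/(3+\nu)>1/6>\exp(-2)$.

All amplitudes therefore vanish after at most $7q\le7\lceil\tau^*(D)\rceil$ forests. Any remaining stages use the idle plan. ∎
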